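\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\mbf}{\mathbf}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\bGa}{\boldsymbol{\Gamma}}
\newcommand{\hS}{\widehat{\boldsymbol{\Sigma}}}
\newcommand{\II}{\mathrm{II}}
\def\t{^\top}

\begin{document}
\title{On the Exact Minimax Risk of Reduced-rank Covariance Estimation in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
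\maketitle

\begin{abstract}
\noindent We study the estimation, under Stein's loss, of a $q\times q$ covariance matrix that equals the identity plus a positive semi-definite matrix of rank at most $r$, from $n$ centered Gaussian observations. We prove that the minimax risk over all estimators is exactly
\[
\sum_{k=1}^r\left\{\log(n+q-2k+1)-\E\log\chi^2_{n-k+1}\right\}
\]
in two regimes. The first is $q\ge 2n+6$ with any $r\le n$, where a closed-form estimator without tuning parameters is minimax. The second is $q\ge n/C$ with $r\le\rho n$, where $C$ is arbitrary and $\rho>0$ depends only on $C$. When $q/n$ is bounded above and below and $r/n$ is small, we also obtain the exact minimax risk for an unknown noise level, and we show that for a known noise level an unknown rank costs an exponentially small amount. Some condition on the dimension is necessary: the formula fails for $r=1$, $2\le q\le 7$ and large $n$. The upper bounds rest on the exact degrees of freedom of reduced rank estimators.
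\end{abstract}

\section{Introduction}
Reduced rank regression explains $q$ responses through a small number of linear factors (Anderson, 1951; Izenman, 1975). In matrix notation the model is $\bY=\mbf{XB}+\mbf{E}$, where $\bY$ is $n\times q$, the coefficient matrix $\mbf B$ has rank at most $r$, and $\mbf E$ has independent $N(0,\sigma^2)$ entries. Suppose that the rows of $\mbf X$ are latent, independent $N(\mbf 0,\bS_x)$ vectors, independent of $\mbf E$. Then the rows of $\bY$ are independent and
\begin{equation}\label{model}
\mbf y_i\sim N_q(\mbf 0,\bS),\qquad \bS=\sigma^2\bI+\boldsymbol\Lambda,\qquad \boldsymbol\Lambda\succeq \mbf 0,\quad \operatorname{rank}(\boldsymbol\Lambda)\le r,
\end{equation}
with $\boldsymbol\Lambda=\mbf B\t\bS_x\mbf B$. This is the spiked covariance model of principal component analysis (Tipping and Bishop, 1999; Johnstone, 2001). \\

\noindent Mukherjee, Chen, Wang and Zhu (2015) asked how much a reduced rank fit costs in finite samples. When the design has rank $n$, as in their high-dimensional scenario, the fit is a truncated singular value decomposition of $\bY$. They derived its degrees of freedom and showed that these exceed the naive count $r(n+q-r)$, the excess being the price of searching for the factors. Related formulae appear in Cand\`es, Sing-Long and Trzasko (2013), and Hansen (2017) completed the proof of unbiasedness. These results measure the cost of a given procedure. They do not say how much of it is unavoidable. For a fixed mean matrix, the question of the best possible guarantee was raised by Donoho and Gavish (2014), who also showed that infinitely strong signals are least favorable for soft-thresholding. \\

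\noindent For covariance matrices the classical exact answer concerns the unrestricted model. James and Stein (1961) found its minimax risk under Stein's loss when $n\ge q$, and Stein (1975) and Dey and Srinivasan (1985) gave orthogonally equivariant minimax estimators. Dominance results for $q>n$ include Konno (2009) and Tsukuma (2015). A second line of research is asymptotic. Cai, Ma and Wu (2015) obtained minimax rates for sparse spiked models, and Ledoit and Wolf (2018) derived the optimal shrinkage of the bulk spectrum under Stein's loss. The closest work is Donoho, Gavish and Johnstone (2018). Building on Baik and Silverstein (2006) and Paul (2007), they found the best eigenvalue shrinker in model \eqref{model} as $q/n\to\gamma$, with the rank and the spikes held fixed. We know of no earlier exact evaluation of the minimax risk in \eqref{model} with $r<q$. \\

\noindent In this paper we evaluate it under Stein's loss, for all $r\le n$ when $q\ge2n+6$, and for $r$ up to a small multiple of $n$ when $q/n$ is bounded below. The results are equalities at finite $n$ and $q$, over all estimators and all spike strengths. The minimax risk turns out to consist of the first $r$ terms of the James--Stein formula, whose constants are the increments of the naive degrees of freedom. It is the risk that remains when the spikes are infinitely strong and no search is needed. In these regimes, therefore, the search for the factors adds nothing to the worst-case risk. \\

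\noindent Section \ref{sec:loss} reviews Stein's loss and gives a lower bound that holds in every dimension. Section \ref{sec:class} introduces a class of reduced rank estimators, and section \ref{sec:df} expresses their risk through degrees of freedom. The main results are in section \ref{sec:main}. Section \ref{sec:fail} shows that the formula can fail in low dimension, and section \ref{sec:end} lists the cases left open. The proofs are collected in the Appendix.

\section{Stein's loss and the minimax risk}\label{sec:loss}
Stein's loss for a positive definite estimate $\hS$ is
\[
L(\hS,\bS)=\tr(\hS\bS^{-1})-\log\det(\hS\bS^{-1})-q .
\]
It is twice the Kullback--Leibler divergence of $N(\mbf 0,\hS)$ from $N(\mbf 0,\bS)$, and it is unchanged by invertible linear transformations of the responses. Define
\[
\mathcal M(n,q,r)=\inf_{\hS}\sup_{\bS}\E\,L(\hS,\bS),
\]
where the infimum is over all estimators and the supremum is over \eqref{model} with $\sigma=1$. Let $\mathcal M_\sigma(n,q,r)$ be the same quantity when the supremum also runs over $\sigma>0$. Throughout we write
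\[
a=n-r,\qquad b=q-r,\qquad s=a+b-1,\qquad c_k=n+q-2k+1 .
\]
Note that $c_1+\cdots+c_r=r(n+q-r)$ and $c_k-s=2(r-k+1)$. Put
\begin{align*}
R(n,q,r)&=\sum_{k=1}^r\{\log c_k-\E\log\chi^2_{n-k+1}\},\\
R_\sigma(n,q,r)&=R(n,q,r)+b\{\log(ab)-\E\log\chi^2_{ab}\}.
\end{align*}
The unrestricted minimax risk of James and Stein (1961) is $R(n,q,q)$. For fixed $r$ and $q/n\to\gamma$, $R(n,q,r)$ tends to $r\log(1+\gamma)$. The classical approximation, which divides the number of parameters by $n$, would give $r\gamma$.

\begin{thm}\label{th:lower}
If $1\le r\le\min(n,q)$, then $\mathcal M(n,q,r)\ge R(n,q,r)$. If $1\le r<\min(n,q)$, then $\mathcal M_\sigma(n,q,r)\ge R_\sigma(n,q,r)$.
\end{thm}

\noindent The bound comes from letting the spikes tend to infinity. The main task is to show that no spikes of finite size are harder, including those that cannot be told apart from the noise.

\section{A class of reduced rank estimators}\label{sec:class}
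Let $\bar r=\min(n,q)$ and let $\bY=\sum_{k\le\bar r}d_k\mbf u_k\bv_k\t$ be the singular value decomposition. Write $x_k=d_k^2$, so that $x_1>\cdots>x_{\bar r}>0$ almost surely, and set $x_k=0$ for $k>\bar r$. With $\sigma=1$, we consider the estimators
\begin{equation}\label{class}
\hS=\bI+\sum_{k=1}^r g_k\bv_k\bv_k\t,\qquad g_k=g_k(x_1,\ldots,x_{\bar r})>-1 .
\end{equation}
Equivalently $\hS=\bI+\bY\t\tilde\bY$, where $\tilde\bY=\sum_{k\le r}(g_k/x_k)d_k\mbf u_k\bv_k\t$ is a reduced rank fit with weights $g_k/x_k$. These estimators are orthogonally equivariant. To compute their risk we may therefore take
\[
\bS=\diag(\ell_1,\ldots,\ell_r,1,\ldots,1),\qquad \ell_1\ge\cdots\ge\ell_r\ge1 .
\]
The quantity $\omega=\sum_{k\le r}1/\ell_k$ measures the distance from the case of infinite spikes.

\section{Degrees of freedom and the risk}\label{sec:df}
The divergence of $\tilde\bY$ with respect to $\bY$ can be arranged as
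\begin{equation}\label{df}
\widehat{df}=\sum_{k=1}^r\left\{2\frac{\partial g_k}{\partial x_k}+2\sum_{j=k+1}^r\frac{g_k-g_j}{x_k-x_j}+\frac{g_k}{x_k}(s+2A_k)\right\},\qquad A_k=\sum_{l>r}\frac{x_l}{x_k-x_l}.
\end{equation}
This is the formula of Mukherjee et al.\ (2015). For $g_k=x_k$ it gives $r(n+q-r)+2\sum_kA_k$, so the $A_k$ carry the price of the search. The next statement is a form of the identity of Stein (1975) and Haff (1979); see Konno (2009) for $q>n$.

\begin{prop}\label{pr:risk}
Suppose that $r<\bar r$ or $|n-q|\ge2$. Suppose also that $|g_k|/(1+x_1)$ is bounded and that $g_k$ is Lipschitz in $x_k$, uniformly in its other arguments. Then $\E\sum_{k\le r}g_k\bv_k\t\bS^{-1}\bv_k=\E\,\widehat{df}$. Hence, with $U=\widehat{df}-\sum_{k\le r}\log(1+g_k)$, the estimator \eqref{class} satisfies
\begin{equation}\label{risk}
\E\,L(\hS,\bS)=\E\,U+\sum_{k=1}^r\log\ell_k+\omega-r .
\end{equation}
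\end{prop}

\noindent The statistic $U$ couples the $r$ leading eigenvalues with the others. To separate them, split $\bY=(\bY_1,\bY_2)$ after its $r$-th column. Complete $\mbf Q=\bY_1(\bY_1\t\bY_1)^{-1/2}$ to an orthogonal matrix $(\mbf Q,\mbf Q_\perp)$ that depends only on $\bY_1$. Then $\bG=\mbf Q\t\bY_2$ and $\bZ=\mbf Q_\perp\t\bY_2$ are standard Gaussian matrices of sizes $r\times b$ and $a\times b$, and $\bY_1,\bG,\bZ$ are independent. In this basis
\begin{equation}\label{block}
\bY\bY\t=\begin{pmatrix}\bK&\bG\bZ\t\\ \bZ\bG\t&\bZ\bZ\t\end{pmatrix},\qquad \bK=\bY_1\t\bY_1+\bG\bG\t .
\end{equation}
Let $\kappa_1\ge\cdots\ge\kappa_r$ and $\zeta_1\ge\cdots\ge\zeta_a$ be the eigenvalues of $\bK$ and $\bZ\bZ\t$. These two sets are independent.

\begin{lem}\label{le:block}
(a) $x_k\ge\kappa_k$ for $k\le r$, and $x_{r+l}\le\zeta_l\le x_l$ for $l\le a$.

\noindent (b) For $k_0\le r$ and $\theta\ge0$, with independent chi-squared variables,
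\[
\E\sum_{k\le k_0}\log(\kappa_k+\theta)\ge\sum_{k\le k_0}\E\log(\ell_k\chi^2_{n-k+1}+\chi^2_b+\theta).
\]
(c) $\sum_{k\le r}1/\kappa_k\le\tr(\bY_1\t\bY_1)^{-1}$, and the right side has mean $\omega/(a-1)$ if $a\ge2$.
\end{lem}

\noindent An error of size $o(1)$ would not give an exact result, since the risk of a minimax estimator must come arbitrarily close to the lower bound. Every error has to be proportional to $\omega$. We achieve this in two steps:
\begin{enumerate}
\item Choose $g_k$ to vanish or be negative when $x_k$ meets $x_{r+1}$. The price of the search is then at most a function of $\bZ$ divided by $x_k$.
\item Show that this price is recovered from the log-determinant, which benefits from the upward bias of the leading eigenvalues.
\end{enumerate}

\section{Proposed estimators}\label{sec:main}
We start with the case of many responses, where soft-thresholding suffices.

\begin{thm}\label{th:wide}
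Let $q\ge2n+6$ and $1\le r\le n$. Then $\mathcal M(n,q,r)=R(n,q,r)$, and
\begin{equation}\label{soft}
\hS=\bI+\sum_{k=1}^r\frac{\{d_k^2-\max(c_k,d_{r+1}^2)\}_+}{c_k}\,\bv_k\bv_k\t
\end{equation}
is minimax. Its risk is at most $R(n,q,r)-(\log3-1)\omega$.
\end{thm}

\noindent For other aspect ratios we shrink more carefully. Fix $\gamma>0$, let $z_+=(1+\sqrt\gamma)^2$, and for $z\ge z_+$ define
\[
\alpha(z)=\frac{z-1-\gamma-\sqrt{(z-1-\gamma)^2-4\gamma}}2,\qquad \lambda(z)=\frac{1+\gamma+2\alpha(z)}z .
\]
The function $\lambda$ decreases from $1$ to $0$, and we set $\lambda=1$ on $[0,z_+]$. Its reciprocal is the shrinker that Donoho et al.\ (2018) derived for Stein's loss. We smooth it at the edge, normalize it by $c_k$, and shift it when $x_{r+1}$ is unusually large. For $\epsilon>0$ put
\[
w(z)=(1+\gamma)\Big\{\frac1{\lambda(z)}-1\Big\}\min\Big\{1,\frac{(z-z_+-2\epsilon)_+}\epsilon\Big\},\qquad t=\Big(\frac{x_{r+1}}n-z_+-\epsilon\Big)_+,
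\]
and
\begin{equation}\label{smooth}
\hS_w(\bY)=\bI+\sum_{k=1}^r\frac n{c_k}\,w\Big(\frac{x_k}n-t\Big)\bv_k\bv_k\t .
\end{equation}

\begin{thm}\label{th:prop}
For every $\gamma>0$ and every sufficiently small $\epsilon>0$ there is $\rho>0$ such that the following statements hold whenever $|q/n-\gamma|\le\rho$ and $1\le r\le\rho n$.

\noindent (a) $\mathcal M(n,q,r)=R(n,q,r)$, and $\hS_w$ is minimax.

\noindent (b) $\mathcal M_\sigma(n,q,r)=R_\sigma(n,q,r)$. A minimax estimator for unknown $\sigma$ is $\hat\sigma^2\hS_w(\bY/\hat\sigma)$, where $\hat\sigma^2=\sum_{l>r}d_l^2/(ab)$.

\noindent (c) The estimator $\tilde\bS=\bI+\sum_{k\le\bar r}(n/c_k)w(x_k/n)\bv_k\bv_k\t$, which does not use $r$, has risk at most $\mathcal M(n,q,r)+e^{-\rho n}$ throughout model \eqref{model} with $\sigma=1$.
\end{thm}

\noindent Cover the interval $[1/C,3]$ by finitely many of these neighborhoods, and use Theorem \ref{th:wide} when $q\ge3n$. Since $1\le r\le\rho n$ forces $n\ge1/\rho$, we obtain the following.

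\begin{cor}\label{co:all}
For every $C\ge1$ there is $\rho>0$ such that $\mathcal M(n,q,r)=R(n,q,r)$ whenever $q\ge n/C$ and $1\le r\le\rho n$.
\end{cor}

\noindent In particular, if $r=o(n)$ and $q/n$ stays bounded away from zero, the formula holds with no remainder for all large $n$. No separation is assumed among the spikes, or between the spikes and the noise. Part (c) shows that, in its range, selecting the rank can improve the worst-case risk by at most $e^{-\rho n}$.

\section{Failure of the formula in low dimension}\label{sec:fail}
Theorem \ref{th:lower} holds in every dimension, so one might expect equality throughout. When there are few responses, however, the curvature of the model makes finite spikes harder than infinite ones.

\begin{thm}\label{th:fail}
If $2\le q\le7$, then $\mathcal M(n,q,1)>R(n,q,1)$ for all sufficiently large $n$.
\end{thm}

\noindent The proof uses a second-order bound on the Bayes risk on a manifold, of the kind developed by Butler and Levit (2007), together with the sharp constant in Hardy's inequality.

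\section{Concluding remarks}\label{sec:end}
We have found the exact minimax risk under Stein's loss for the Gaussian spiked covariance model, in the regimes of Theorem \ref{th:wide} and Corollary \ref{co:all}. Both notions of degrees of freedom enter. The naive count supplies the constants in the answer, and the exact degrees of freedom show that the answer can be attained.

Several cases remain open. We have not evaluated the minimax risk when $n/q\to\infty$, or when $r/n$ is not small and $q<2n+6$. The constant $\rho$ is not explicit, and the condition $q\ge2n+6$ has not been optimized. An unknown rank and an unknown noise level are treated separately, and it would be useful to handle them together.

\section*{References}
{\small\begin{list}{}{\leftmargin=2em\itemindent=-2em\itemsep=0pt}
\item Anderson, T. W. (1951). Estimating linear restrictions on regression coefficients for multivariate normal distributions. \emph{Ann. Math. Statist.} 22, 327--351.
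\item Baik, J. and Silverstein, J. W. (2006). Eigenvalues of large sample covariance matrices of spiked population models. \emph{J. Multivariate Anal.} 97, 1382--1408.
\item Benaych-Georges, F. and Nadakuditi, R. R. (2011). The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. \emph{Adv. Math.} 227, 494--521.
\item Bondar, J. V. and Milnes, P. (1981). Amenability: a survey for statistical applications of Hunt--Stein and related conditions on groups. \emph{Z. Wahrsch. Verw. Gebiete} 57, 103--128.
\item Butler, L. T. and Levit, B. (2007). A Bayesian approach to the estimation of maps between Riemannian manifolds. arXiv:0705.2540.
\item Cai, T. T., Ma, Z. and Wu, Y. (2015). Optimal estimation and rank detection for sparse spiked covariance matrices. \emph{Probab. Theory Related Fields} 161, 781--815.
\item Cand\`es, E. J., Sing-Long, C. A. and Trzasko, J. D. (2013). Unbiased risk estimates for singular value thresholding and spectral estimators. \emph{IEEE Trans. Signal Process.} 61, 4643--4657.
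\item Chen, Z. and Dongarra, J. J. (2005). Condition numbers of Gaussian random matrices. \emph{SIAM J. Matrix Anal. Appl.} 27, 603--620.
\item Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol. 1, 317--366.
\item Dey, D. K. and Srinivasan, C. (1985). Estimation of a covariance matrix under Stein's loss. \emph{Ann. Statist.} 13, 1581--1591.
\item Donoho, D. and Gavish, M. (2014). Minimax risk of matrix denoising by singular value thresholding. \emph{Ann. Statist.} 42, 2413--2440.
\item Donoho, D., Gavish, M. and Johnstone, I. M. (2018). Optimal shrinkage of eigenvalues in the spiked covariance model. \emph{Ann. Statist.} 46, 1742--1778.
\item Haff, L. R. (1979). An identity for the Wishart distribution with applications. \emph{J. Multivariate Anal.} 9, 531--544.
\item Hansen, N. R. (2017). A comment on Stein's unbiased risk estimate for reduced rank estimators. arXiv:1708.09657.
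\item Izenman, A. J. (1975). Reduced-rank regression for the multivariate linear model. \emph{J. Multivariate Anal.} 5, 248--264.
\item James, W. and Stein, C. (1961). Estimation with quadratic loss. \emph{Proc. Fourth Berkeley Symp.} 1, 361--379.
\item Johnstone, I. M. (2001). On the distribution of the largest eigenvalue in principal components analysis. \emph{Ann. Statist.} 29, 295--327.
\item Kiefer, J. (1957). Invariance, minimax sequential estimation, and continuous time processes. \emph{Ann. Math. Statist.} 28, 573--601.
\item Konno, Y. (2009). Shrinkage estimators for large covariance matrices in multivariate real and complex normal distributions under an invariant quadratic loss. \emph{J. Multivariate Anal.} 100, 2237--2253.
\item Ledoit, O. and Wolf, M. (2018). Optimal estimation of a large-dimensional covariance matrix under Stein's loss. \emph{Bernoulli} 24, 3791--3832.
\item Mukherjee, A., Chen, K., Wang, N. and Zhu, J. (2015). On the degrees of freedom of reduced-rank estimators in multivariate regression. \emph{Biometrika} 102, 457--477. arXiv:1210.2464.
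\item Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. \emph{Statist. Sinica} 17, 1617--1642.
\item Stein, C. (1975). Estimation of a covariance matrix. Rietz Lecture, IMS Annual Meeting.
\item Tipping, M. E. and Bishop, C. M. (1999). Probabilistic principal component analysis. \emph{J. R. Stat. Soc. B} 61, 611--622.
\item Tsukuma, H. (2015). Estimation of a high-dimensional covariance matrix with the Stein loss. arXiv:1506.00748.
\end{list}}

\appendix
\section*{Appendix}
We use two standard facts about an $a\times b$ standard Gaussian matrix $\bZ$ (Davidson and Szarek, 2001). Its operator norm satisfies $\E\|\bZ\|\le\sqrt a+\sqrt b$, and $\mathbb P(\|\bZ\|>\sqrt a+\sqrt b+u)\le e^{-u^2/2}$ for $u>0$.

\subsection*{Proof of Theorem \ref{th:lower}}
Let $\mathcal G$ be the group of matrices
\[
\bGa=\begin{pmatrix}\bGa_{11}&\mbf 0\\ \bGa_{21}&\sigma\bI_b\end{pmatrix},
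\]
where $\bGa_{11}$ is $r\times r$ and lower triangular with positive diagonal. We fix $\sigma=1$ for the first claim and allow all $\sigma>0$ for the second.

\medskip\noindent\emph{Reduction to a group model.} For $\theta\ge0$ let $\bS_\theta=\bGa\bGa\t+\theta^2\sigma^2\diag(\bI_r,\mbf 0)$. If $\theta>0$ and $\mbf D=\diag(\theta\bI_r,\bI_b)$, then $\mbf D^{-1}\bS_\theta\mbf D^{-1}-\sigma^2\bI$ is positive semi-definite of rank $r$. Fix a compactly supported prior on $\mathcal G$. By invariance of the loss, the minimax risk is at least the Bayes risk $B_\theta$ for estimating $\bS_\theta$, for every $\theta>0$. Given $\bY$, the smallest posterior expected loss is
\[
\log\det\E(\bS_\theta^{-1}\mid\bY)+\E(\log\det\bS_\theta\mid\bY)\ge0 .
\]
Both this quantity and the marginal density are continuous at $\theta=0$. Fatou's lemma gives $\liminf_{\theta\to0}B_\theta\ge B_0$.

\medskip\noindent\emph{The group model.} We now use the invariance argument of Kiefer (1957). Let $\bT\in\mathcal G$ have as its first $r$ columns those of the Cholesky factor of $\bY\t\bY$. In the second case, take its scale entry to be the square root of the total residual sum of squares from regressing $\bY_2$ on $\bY_1$. When $\bS=\bGa\bGa\t$, the statistic $\bT$ is sufficient and is distributed as $\bGa\bT_0$. By Bartlett's decomposition, the free entries of $\bT_0$ are independent. Its first $r$ diagonal entries are $\chi_{n-k+1}$, the entries below them are standard normal, and its scale entry is $1$ or $\chi_{ab}$ in the two cases. Thus $\E\bT_0\t\bT_0$ is diagonal, with entries $c_1,\ldots,c_r$ followed by $b$ copies of $1$ or $ab$. The number
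\[
R_0=\log\det\E\bT_0\t\bT_0-\E\log\det\bT_0\t\bT_0
\]
therefore equals $R$ or $R_\sigma$, respectively.

For compact $\mathcal K\subset\mathcal G$, let $R_{\mathcal K}=\inf_{\mbf D\succ\mbf 0}\E\{L(\bT_0\mbf D\bT_0\t,\bI)1(\bT_0\in\mathcal K)\}$. This is $\mathbb P(\bT_0\in\mathcal K)$ times the expression for $R_0$ computed conditionally on $\bT_0\in\mathcal K$. Hence $R_{\mathcal K}\to R_0$ as $\mathcal K\uparrow\mathcal G$.

Let $\nu$ be a right Haar measure. The group is solvable and hence amenable. So for $\epsilon>0$ there is a compact $\mathcal V$ with $0<\nu(\mathcal V\mathcal K^{-1})\le(1+\epsilon)\nu(\mathcal V)$; see Bondar and Milnes (1981). Take the prior proportional to $\nu$ on $\mathcal V\mathcal K^{-1}$. For an estimator $\hS(\bT)$ put $\mbf D(\bT)=\bT^{-1}\hS(\bT)\bT^{-\top}$. After the substitution $\bT=\bGa\bT_0$, its Bayes risk is
\[
\frac1{\nu(\mathcal V\mathcal K^{-1})}\int\E\big\{L(\bT_0\mbf D(\bT)\bT_0\t,\bI)\,1(\bT\bT_0^{-1}\in\mathcal V\mathcal K^{-1})\big\}\,\nu(d\bT)\ge\frac{R_{\mathcal K}}{1+\epsilon}.
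\]
Letting $\epsilon\to0$ and $\mathcal K\uparrow\mathcal G$ completes the proof.

\subsection*{Proof of Proposition \ref{pr:risk}}
With respect to Lebesgue measure and the invariant measure on frames, the $x_k$ and $\bv_k$ have joint density proportional to
\[
J(x)\exp\Big(-\frac12\sum_{k\le\bar r}x_k\bv_k\t\bS^{-1}\bv_k\Big),\qquad J(x)=\prod_{k\le\bar r}x_k^{(|n-q|-1)/2}\prod_{k<l\le\bar r}(x_k-x_l).
\]
For $k\le r$, integrate by parts in $x_k$ over $(x_{k+1},x_{k-1})$, where $x_0=\infty$. The hypotheses make the boundary terms vanish and all terms integrable. Thus
\[
\E\,g_k\bv_k\t\bS^{-1}\bv_k=\E\Big\{2\frac{\partial g_k}{\partial x_k}+(|n-q|-1)\frac{g_k}{x_k}+2\sum_{l\le\bar r,\,l\ne k}\frac{g_k}{x_k-x_l}\Big\}.
\]
For $l>r$ write $x_k/(x_k-x_l)=1+x_l/(x_k-x_l)$, and note that $|n-q|-1+2(\bar r-r)=s$. Summing over $k$ gives $\E\,\widehat{df}$. Finally, $\tr\bS^{-1}=\omega+b$ gives \eqref{risk}.

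\subsection*{Proof of Lemma \ref{le:block}}
Part (a) is Cauchy's interlacing theorem applied to \eqref{block}. Part (c) follows from $\bK\succeq\bY_1\t\bY_1$ and the mean of an inverse Wishart matrix.

For (b), interlacing shows that $\prod_{k\le k_0}(\kappa_k+\theta)$ is at least the leading $k_0\times k_0$ minor of $\bK+\theta\bI$. This minor is the product of the first $k_0$ pivots. The $k$-th pivot is the minimum of the quadratic form over vectors whose $k$-th entry is one and whose later entries vanish. It is therefore at least $\theta$ plus the $k$-th pivot of $\bK$.

Now $\bK$ is the Gram matrix of independent vectors in $\mathbb R^{n+b}$, the $k$-th being $N\{\mbf 0,\diag(\ell_k\bI_n,\bI_b)\}$. Its $k$-th pivot is the squared distance of this vector from the span of the earlier ones. On the orthogonal complement of that span, the compressed covariance has at least $n-k+1$ eigenvalues equal to $\ell_k$, and its other $b$ eigenvalues are at least one. So the pivot is stochastically larger than $\ell_k\chi^2_{n-k+1}+\chi^2_b$.

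\subsection*{Proof of Theorem \ref{th:wide}}
Let $\tau_k=\max(c_k,x_{r+1})$ and $t_k=\tau_k-c_k$. We analyze $g_k=(x_k-\tau_k)/c_k>-1$. This suffices because $\bv_k\t\bS^{-1}\bv_k\le1$, so replacing a negative $g_k$ by zero does not increase $g_k\bv_k\t\bS^{-1}\bv_k-\log(1+g_k)$.

\medskip\noindent\emph{Step 1: a pointwise bound.} For $x\ge x_{r+1}$, the quantity
\[
(x-\tau_k)/c_k=\min\{x/c_k-1,\ (x-x_{r+1})/c_k\}
\]
is nondecreasing in $k$. Hence $g_k-g_j\le(x_k-x_j)/c_k$ for $k<j\le r$. The first two terms in the $k$-th summand of \eqref{df} thus total at most $(c_k-s)/c_k$. The $k$-th summand of $U$ is then at most
\[
1+\log c_k-\log(x_k-t_k)-\frac{s\tau_k}{c_kx_k}+\frac{2g_kA_k}{x_k}.
\]
If $x_k<c_k$, then $t_k=0$ and $g_kA_k\le0$. If $x_k\ge c_k$, then $x_k\ge\tau_k\ge x_l$ for all $l>r$, so $g_kA_k\le\sum_{l>r}x_l/c_k$. In this case convexity also gives
\[
-\log\Big(1-\frac{t_k}{x_k}\Big)\le\frac{\tau_k}{x_k}\log\frac{\tau_k}{c_k}\le\frac1{x_k}\Big(t_k+\frac{t_k^2}{2c_k}\Big).
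\]
Observe that $(c_k-s)t_k+t_k^2/2\le(x_{r+1}-s)_+^2/2$ and $c_k\ge s+2$. By Lemma \ref{le:block}(a), the summand is in both cases at most
\[
1+\log c_k-\log x_k-\frac{s-D}{\max(x_k,c_k)},\qquad D=\frac{2\sum_l\zeta_l+(\zeta_1-s)_+^2/2}{s+2}.
\]
This expression decreases in $x_k$, because $s-D\le c_k$. So we may replace $x_k$ by $\kappa_k$, which is independent of $D$.

\medskip\noindent\emph{Step 2: $\E D\le s$.} If $a=0$ then $D=0$. Otherwise put $\mu=\sqrt a+\sqrt b$. The Gaussian Poincar\'e inequality gives $\E\zeta_1\le\mu^2+1$ and $\operatorname{var}(\zeta_1)\le4\E\zeta_1$. Since $\mu^2+1-s=2\sqrt{ab}+2$,
\[
\E(\zeta_1-s)_+^2\le\E(\zeta_1-\E\zeta_1+\mu^2+1-s)^2\le4(\mu^2+1)+(2\sqrt{ab}+2)^2 .
\]
Also $\E\sum_l\zeta_l=ab$ and $s(s+2)=(a+b)^2-1$. It therefore suffices to have
\[
(b-a)^2\ge2(a+b)+8\sqrt{ab}+5 .
\]
Let $m=b-a=q-n$, so that $a\le n-1\le m-7$. As $8\sqrt{ab}\le8a+2b$, the right side is at most $14a+4m+5\le18m-93<m^2$.

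Steps 1 and 2 and equation \eqref{risk} give
\[
\E\,L(\hS,\bS)\le\sum_{k\le r}(\log c_k+\log\ell_k-\E\log\kappa_k)+\omega .
\]

\medskip\noindent\emph{Step 3: the log-determinant.} Write $n_k=n-k+1$. By concavity of the logarithm, and Jensen's inequality for a beta variable,
\[
\E\log\Big(1+\frac{\chi_b^2}{\ell_k\chi^2_{n_k}}\Big)\ge\frac1{\ell_k}\E\log\Big(1+\frac{\chi_b^2}{\chi^2_{n_k}}\Big)\ge\frac1{\ell_k}\log\Big(1+\frac b{n_k}\Big).
\]
Both factors on the right are nondecreasing in $k$. By Chebyshev's sum inequality and convexity, the sum over $k$ is at least $\omega\log(1+b/\bar n)$, where $\bar n=n-(r-1)/2$ is the mean of the $n_k$. Since $b\ge2\bar n$, Lemma \ref{le:block}(b) now bounds the risk by $R-(\log3-1)\omega$. Theorem \ref{th:lower} completes the proof.

\subsection*{Proof of Theorem \ref{th:prop}}
We work along an arbitrary sequence of parameters with $q/n\to\gamma$, $r\ge1$ and $r/n\to0$, and show that the risk bounds hold eventually. This gives the existence of $\rho$. Constants $C$ may depend on $\gamma$ and $\epsilon$. Put $z_k=x_k/n$ and
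\[
F(z)=\log(1+\gamma)+\lambda(z)-\log\lambda(z).
\]
This function is continuous, nondecreasing, constant on $[0,z_+]$, and free of $\epsilon$. We use the Mar\v cenko--Pastur theorem in the following form. The empirical spectral laws of $\bZ\bZ\t/n$ and $\bY_2\bY_2\t/n$ converge in probability to a law $P_\gamma$ on $[0,z_+]$, with $\int y(z-y)^{-1}P_\gamma(dy)=\alpha(z)$ for $z>z_+$.

\medskip\noindent\emph{Step 1: two inequalities for $F$.} Let $\beta=(1+\gamma^2)/(1+\gamma)$, and note that $\gamma+\beta>1$. We claim that
\begin{equation}\label{Flog}
F(z)\ge\log(z+\beta),\qquad z\ge0 .
\end{equation}
It suffices to take $z\ge z_+$. Put $u=2\alpha/(1+\gamma)$, so that $F=\log z+\lambda-\log(1+u)$. We have $\log(1+u)\le u-u^2/\{2(1+u)\}$ and $z/(1+u)\ge1+\gamma$. Using the identity $z\alpha=\gamma+(1+\gamma)\alpha+\alpha^2$, we obtain
\[
z\{F(z)-\log z\}\ge(1+\gamma)(1+u)-zu+(1+\gamma)u^2/2=\beta ,
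\]
which implies \eqref{Flog}.

Next let $\phi(\ell)=\ell+\gamma\ell/(\ell-1)$ for $\ell\ge1+\sqrt\gamma$, and $\phi(\ell)=z_+$ for smaller $\ell$. We claim that
\begin{equation}\label{Fspike}
F\{\phi(\ell)\}>\log\ell+1/\ell,\qquad \ell\ge1 .
\end{equation}
The right side increases, so it suffices to take $\ell\ge1+\sqrt\gamma$. Put $v=1/(\ell-1+\gamma)$. At $z=\phi(\ell)$ we have $\alpha=\gamma/(\ell-1)$ and $\lambda=1/\ell+\gamma v$. The difference of the two sides in \eqref{Fspike} is then
\[
\gamma v-\log\Big\{1+\frac{\gamma(1-\gamma)v}{1+\gamma}\Big\}\ge\frac{2\gamma^2v}{1+\gamma}>0 .
\]

\medskip\noindent\emph{Step 2: the gain.} We show that for some $\eta>0$ depending only on $\gamma$, eventually
\begin{equation}\label{gain}
\E\sum_{k\le r}F(z_k)\ge\sum_{k\le r}\E\log(\ell_k\chi^2_{n-k+1}/n)+(1+\eta)\omega .
\end{equation}
Choose $\ell_*$ and $\eta$ with $\ell_*\log\{1+(\gamma+\beta)/\ell_*\}\ge1+2\eta$. Let $k_0$ be the number of spikes above $\ell_*$. For $k\le k_0$, concavity and Fatou's lemma give, eventually,
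\[
\E\log\Big(1+\frac{\chi^2_b+\beta n}{\ell_k\chi^2_{n-k+1}}\Big)\ge\frac{\ell_*}{\ell_k}\E\log\Big(1+\frac{\chi^2_b+\beta n}{\ell_*\chi^2_n}\Big)\ge\frac{1+\eta}{\ell_k}.
\]
Together with \eqref{Flog} and Lemma \ref{le:block}(a,b), this proves the part of \eqref{gain} with $k\le k_0$.

For the other spikes we use a resolvent argument as in Benaych-Georges and Nadakuditi (2011). Fix $\ell>\ell'>1+\sqrt\gamma$, and put $z=\phi(\ell')$ and $\mbf H=(nz\bI-\bY_2\bY_2\t)^{-1}$. With probability tending to one, $\mbf H\succ\mbf 0$ and $\|\mbf H\|=O(1/n)$. Moreover $\tr\mbf H\to\{1+\alpha(z)\}/z=1/\ell'$ in probability. Let $\mbf W=\bY_1\diag(\ell_k^{-1/2})$, a standard Gaussian matrix independent of $\mbf H$. Bernstein's inequality and a $1/4$-net of the unit sphere in $\mathbb R^r$ give
\[
\|\mbf W\t\mbf H\mbf W-(\tr\mbf H)\bI_r\|=O_p(\sqrt{r/n}).
\]
So $\mbf H\succ\mbf 0$ and $\ell\,\mbf W\t\mbf H\mbf W\succ\bI_r$ on an event of probability tending to one.

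Let $\mbf W_k$ consist of the first $k$ columns of $\mbf W$. On that event, $\ell\,\mbf W_k\mbf W_k\t-\mbf H^{-1}$ has $k$ positive eigenvalues. If $\ell_k\ge\ell$, this matrix is dominated by $\bY\bY\t-nz\bI$, and hence $z_k>\phi(\ell')$. Apply this to a fine finite grid of pairs $(\ell,\ell')$, and use $F\ge F(z_+)$ otherwise. We obtain $\E F(z_k)\ge F\{\phi(\ell_k)\}-o(1)$, uniformly in $k>k_0$. By \eqref{Fspike} and compactness of $[1,\ell_*]$, after decreasing $\eta$ we have eventually
\[
\E F(z_k)\ge\log\ell_k+1/\ell_k+\eta,\qquad k_0<k\le r .
\]
Since $\E\log(\chi^2_{n-k+1}/n)\le0$, this completes the proof of \eqref{gain}.

\medskip\noindent\emph{Step 3: a pointwise bound on $U$.} The function $w$ is nondecreasing and Lipschitz. Near infinity, $w(z)-z$ is an analytic function of $1/z$. Hence $|w'(z)-1|\le C(1+z)^{-2}$ almost everywhere. Consequently $|w(z)-z|\le C$, $1+w(z)\ge(1+z)/C$, and
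\begin{equation}\label{slope}
\frac{w(z)-w(z')}{z-z'}\le1+\frac C{1+z},\qquad 0\le z'<z .
\end{equation}
Fix $k\le r$. Write $z=z_k$, $W=w(z-t)$ and $\delta=|q/n-\gamma|+r/n$. Note that $0\le t\le z_r$, that $1/(1+z-t)\le(1+t)/z$, and that $0\le w(z)-W\le Ct$. For $k<j\le r$ we have $g_j\ge(n/c_k)w(z_j-t)$. By \eqref{df} and \eqref{slope}, the $k$-th summand of $U$ is therefore at most
\begin{equation}\label{summand}
1+\log\frac{c_k}n-\log\Big(\frac{c_k}n+W\Big)-\frac s{c_k}\,\frac{z-W}z+\frac{2WA_k}{c_kz}+\frac{C\delta(1+t)}z .
\end{equation}
The same properties give
\[
\log\Big(\frac{c_k}n+W\Big)\ge\log\{1+\gamma+w(z)\}-\frac{C(1+t)(\delta+t)}z,\qquad \frac s{c_k}(z-W)\ge z-w(z)-C\delta .
\]

To bound $WA_k$, let $\bar y=\min(y,z_++\epsilon)$ and $\psi_z(y)=\bar y\,w(z)/(z-\bar y)$, with $\psi_z=0$ when $w(z)=0$. Since $w$ vanishes below $z_++2\epsilon$, the function $\psi_z(y)$ is uniformly bounded and Lipschitz in both $y$ and $z$. For a vector $y=(y_1\ge\cdots\ge y_a\ge0)$ define
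\[
e(y)=\sup_z\Big\{\frac1n\sum_l\psi_z(y_l)-\int\psi_z\,dP_\gamma\Big\}_+,\qquad t(y)=(y_1-z_+-\epsilon)_+ .
\]
Take $y=(z_{r+1},\ldots,z_n)$, so that $t(y)=t$ and $y_l\le\bar y_l+t$. Then
\[
\frac{WA_k}n\le\frac1n\sum_l\psi_{z-t}(y_l)+Ct\le w(z)\alpha(z)+e(y)+Ct ,
\]
where $w\alpha$ is bounded and is read as zero below $z_+$. Thus \eqref{summand} is at most
\[
1+\log\frac{c_k}n-F_w(z)+\frac{C\{(1+t)(\delta+t)+e(y)\}}z,\qquad F_w=1+\log(1+\gamma+w)-\frac{w\lambda}{1+\gamma}.
\]

For fixed $z$, the expression $F_w$ increases from $F(z_+)$ to $F(z)$ as $w$ runs from $0$ to $(1+\gamma)(1/\lambda-1)$. So $F_w=F$ outside $(z_+,z_++3\epsilon)$, and everywhere
\[
F_w(z)\ge F(z)-\delta_\epsilon/z,\qquad \delta_\epsilon=(z_++3\epsilon)\{F(z_++3\epsilon)-F(z_+)\}.
\]
We take $\epsilon$ so small that $\delta_\epsilon<\eta/2$. We have shown that
\begin{equation}\label{Ubound}
U\le\sum_{k\le r}\Big\{1+\log\frac{c_k}n-F(z_k)+\frac{\mathcal E(y)}{z_k}\Big\},
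\end{equation}
where $\mathcal E(y)=\delta_\epsilon+C[\{1+t(y)\}\{\delta+t(y)\}+e(y)]$.

The function $\mathcal E$ is nondecreasing in each coordinate and is at most $C(1+y_1)^2$. The Mar\v cenko--Pastur theorem and the tail bound for $\|\bZ\|$ give
\begin{equation}\label{Elim}
\mathcal E\{\zeta/(n\theta_n)\}\to\delta_\epsilon\ \text{ in probability, whenever }\theta_n\to1\text{ in probability.}
\end{equation}

\medskip\noindent\emph{Step 4: part (a).} By Lemma \ref{le:block}(a,c), independence, \eqref{Elim} and uniform integrability,
\[
\E\sum_{k\le r}\frac{\mathcal E(y)}{z_k}\le\E\,\mathcal E(\zeta/n)\,\frac{n\omega}{a-1}=\{\delta_\epsilon+o(1)\}\omega .
\]
Combining \eqref{risk}, \eqref{gain} and \eqref{Ubound}, the risk of $\hS_w$ is at most $R-\{\eta/2-o(1)\}\omega$. This is eventually below $R$, and Theorem \ref{th:lower} gives (a).

\medskip\noindent\emph{Step 5: part (b).} By scale equivariance we may take $\sigma=1$. Lemma \ref{le:block}(a) gives $\sigma_-^2\le\hat\sigma^2\le\sigma_+^2$, where
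\[
\sigma_-^2=\frac1{ab}\sum_{l>r}\zeta_l,\qquad \sigma_+^2=\frac1{ab}\sum_l\zeta_l\sim\frac{\chi^2_{ab}}{ab}.
\]
Both are functions of $\bZ$ and tend to one in probability. Every fixed moment of $\sigma_+^2$ and $\sigma_-^{-2}$ stays bounded. For the latter, let $j=\lfloor\min(a,b)/2\rfloor$. Then $\sigma_-^2\ge(j-r)\zeta_j/(ab)$, and $\zeta_j$ is at least the smallest eigenvalue of a $j\times j$ standard Wishart matrix with $b\ge2j$ degrees of freedom. That eigenvalue, divided by $b$, has bounded inverse moments (Chen and Dongarra, 2005).

The statistic $\hat\sigma$ does not involve $x_1,\ldots,x_r$. So the identity in Proposition \ref{pr:risk} applies to the functions $\hat\sigma^2g_k(x/\hat\sigma^2)$, whose divergence is $\widehat{df}(x/\hat\sigma^2)$. With $h(u)=u-1-\log u$, the risk equals
\begin{equation}\label{risksigma}
b\,\E h(\hat\sigma^2)+\E\{U(x/\hat\sigma^2)-r\log\hat\sigma^2\}+\sum_{k\le r}\log\ell_k+\omega\,\E\hat\sigma^2-r .
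\end{equation}

The derivative $F'=(1-1/\lambda)\lambda'$ is bounded, because the square roots cancel at $z_+$. Also $F(z)-\log z$ is analytic in $1/z$ near infinity. Hence $|1-zF'(z)|\le C/z$, and integration gives
\[
\log u+F(z/u)\ge F(z)-C|u-1|/z,\qquad u>0 .
\]
Apply \eqref{Ubound} to $x/\hat\sigma^2$. It follows that $U(x/\hat\sigma^2)-r\log\hat\sigma^2$ is bounded by the right side of \eqref{Ubound}, with $\mathcal E(y)$ replaced by
\[
\sigma_+^2\,\mathcal E\{\zeta/(n\sigma_-^2)\}+C(|\sigma_+^2-1|+|\sigma_-^2-1|).
\]
This function of $\bZ$ has mean $\delta_\epsilon+o(1)$. Since $\E\hat\sigma^2\le1$, the argument of Step 4 bounds the terms of \eqref{risksigma} after the first by $R-\{\eta/2-o(1)\}\omega$.

For the first term, let $N=\|\bY_2\|^2$, which is a function of $(\bG,\bZ)$. We claim that
\[
x_k-\kappa_k\le2N^2/\kappa_k,\qquad k\le r .
\]
If $\kappa_k<2N$, this follows from Weyl's inequality $x_k\le\kappa_k+N$. If $\kappa_k\ge2N$, the Schur complement in \eqref{block} gives $x_k\le\kappa_k+\|\bG\bZ\t\|^2/(x_k-\zeta_1)$, and both $\|\bG\bZ\t\|$ and $\zeta_1$ are at most $N$.

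Taking traces in \eqref{block} gives $ab(\sigma_+^2-\hat\sigma^2)=\sum_{k\le r}(x_k-\kappa_k)$. By convexity of $h$,
\[
b\{h(\hat\sigma^2)-h(\sigma_+^2)\}\le b(\hat\sigma^{-2}-1)(\sigma_+^2-\hat\sigma^2)\le|\sigma_-^{-2}-1|\,\frac{2N^2}a\,\tr(\bY_1\t\bY_1)^{-1}.
\]
The variable $N/n$ has bounded moments. By independence and Lemma \ref{le:block}(c), the right side has mean $o(1)\omega$. Finally $b\,\E h(\sigma_+^2)=R_\sigma-R$. So \eqref{risksigma} is eventually below $R_\sigma$, and Theorem \ref{th:lower} gives (b).

\medskip\noindent\emph{Step 6: part (c).} We have $0\le w(z_k)-w(z_k-t)\le Ct$ for $k\le r$, and $0\le w(z_k)\le Ct$ for $k>r$. Thus $\tilde\bS\succeq\hS_w$. Since $\bS^{-1}\preceq\bI$ and $c_k\ge1$ for $k\le\bar r$,
\[
L(\tilde\bS,\bS)-L(\hS_w,\bS)\le\tr(\tilde\bS-\hS_w)\le Cn^2(\zeta_1/n-z_+-\epsilon)_+ .
\]
By the tail bound for $\|\bZ\|$, the mean of the right side is eventually below $e^{-cn}$ for some $c=c(\gamma,\epsilon)>0$. Taking $\rho\le c$ completes the proof.

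\subsection*{Proof of Theorem \ref{th:fail}}
Let $\mathcal S=\{\theta\bv\bv\t:\theta>0,\ \|\bv\|=1\}$. This is a $q$-dimensional cone in the space of symmetric matrices, which carries the Frobenius norm in this proof. Let $\xi$ be standard Gaussian in that space.

\medskip\noindent\emph{Reduction to a Gaussian problem.} Give $\Theta$ a compactly supported prior on $\mathcal S$ and set $\bS=\bI+\sqrt{2/n}\,\Theta$. Uniformly on the support, the log-likelihood ratio against $\bS=\bI$ is $\langle\Theta,\Xi_n\rangle-\|\Theta\|^2/2+o_p(1)$, where $\Xi_n=(\bY\t\bY-n\bI)/\sqrt{2n}$. Given $\Theta$, the matrix $\Xi_n$ converges in law to $\Theta+\xi$. The Bayes estimator is $\{\E(\bS^{-1}\mid\bY)\}^{-1}$, and $n$ times its loss is $\|\E(\Theta\mid\bY)-\Theta\|^2+O(n^{-1/2})$. So $n$ times the Bayes risk tends to the quadratic Bayes risk for estimating $\Theta$ from $\Theta+\xi$.

On the other hand, $nR(n,q,1)\to q$. As $\mathcal S$ is a cone, it suffices to find $\tau>0$ and a prior for which the quadratic Bayes risk given $\Xi=\Theta+\tau\xi$ exceeds $\tau^2q$.

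\medskip\noindent\emph{A second-order bound.} Let the prior have density $f^2$ with respect to volume, where $f$ is smooth and compactly supported. Denote the tangent projection by $\Pi$, the second fundamental form by $\II$, and its trace by $H$. For an ambient vector $z$, define the operator $S_z$ on the tangent space by $\langle S_ze,e'\rangle=\langle\II(e,e'),z\rangle$. For ambient $z$ and $e$, define the tangent field $Q(z,e)=S_z\Pi e+S_e\Pi z/2$. With $p$ the joint density of $(\Theta,\Xi)$, define a random vector $\Psi$ by
\[
\langle\Psi,e\rangle=p^{-1}\dv_\Theta\big[p\,\{\Pi e+Q(\Xi-\Theta,e)\}\big].
\]
Integration by parts gives $\E(\Psi\mid\Xi)=0$ and $\E\langle\Psi,\Theta\rangle=-q$. By the Cauchy--Schwarz inequality, the Bayes risk is at least $q^2/\E\|\Psi\|^2$.

Using $\dv(\Pi e)=\langle H,e\rangle$, we find $\tau\Psi=\Pi\xi+\tau\Psi_1+\tau^2\Psi_2$, where
\begin{align*}
\Psi_1&=2\nabla f/f+S_\xi\Pi\xi+\tfrac12\II(\Pi\xi,\Pi\xi)+\tfrac12H,\\
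\langle\Psi_2,e\rangle&=2\langle Q(\xi,e),\nabla f/f\rangle+\dv Q(\xi,e),
\end{align*}
and $\xi$ is held fixed in the last divergence. Gaussian moments give
\[
\E(\|\Psi_1\|^2\mid\Theta)=4\|\nabla f/f\|^2+\tfrac32\|\II\|^2+\|H\|^2 .
\]
Let $e_1,\ldots,e_q$ be constant vectors that form an orthonormal tangent basis at a given point. The field $Q(e_i,e_i)=\frac32S_{e_i}\Pi e_i$ vanishes at that point, and the normal part of $e_i$ has derivative $-\II(e_j,e_i)$ in the direction $e_j$. Hence
\[
\E(\langle\Psi_2,\Pi\xi\rangle\mid\Theta)=\sum_i\dv Q(e_i,e_i)=-\tfrac32\|\II\|^2 .
\]
The remaining cross terms are odd in $\xi$. Therefore
\begin{equation}\label{second}
\tau^2\E\|\Psi\|^2=q+\tau^2\int_{\mathcal S}\Big\{4\|\nabla f\|^2-\Big(\tfrac32\|\II\|^2-\|H\|^2\Big)f^2\Big\}+O(\tau^4).
\end{equation}

\medskip\noindent\emph{Curvature of the cone.} At $\theta\bv\bv\t$, let $\mbf o_1,\ldots,\mbf o_b$ be an orthonormal basis of $\bv^\perp$, where $b=q-1$. The form $\II$ vanishes in the radial direction. On the unit tangent vectors $(\bv\mbf o_i\t+\mbf o_i\bv\t)/\sqrt2$ it takes the values $(\mbf o_i\mbf o_j\t+\mbf o_j\mbf o_i\t)/(2\theta)$. So $\|\II\|^2=b(b+1)/(2\theta^2)$ and $\|H\|^2=b/\theta^2$. For $f=f(\theta)$, the integral in \eqref{second} is a positive multiple of
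\[
\int_0^\infty\Big\{4f'(\theta)^2-\frac{3b^2-b}{4\theta^2}f(\theta)^2\Big\}\theta^b\,d\theta .
\]
The sharp constant in Hardy's inequality with weight $\theta^b$ is $(b-1)^2/4$. The integral can thus be made negative when $3b^2-b>4(b-1)^2$, which holds for $1\le b\le6$. Taking $\tau$ small completes the proof.

\end{document}
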